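# WHICH PRIORS LEARN?

Claude

*Autonomous unpublished manuscript*

## THE PROBABILITY OF FULL LEARNING IN FINITE BAYESIAN DECISION PROBLEMS

### Abstract

We ask how the probability that an optimizing Bayesian agent learns the true parameter can depend on his prior. Parameters, actions and outcomes are finite in number, and every outcome has positive probability. We fix any discount factor in $(0,1)$ and any compact set of priors with full support. The lowest learning probability among optimal policies always has $G_\delta$ upper level sets. With three or more parameter values we prove a converse on the compact set. Every finitely valued function into $[0,1]$ with this property is exactly the learning probability of some problem, under every optimal policy, and every other such function is a uniform limit of learning probabilities. In particular, any $G_\delta$ subset can learn with probability one while its complement learns with probability zero. One real coefficient in a single problem generates all these subsets. With two parameter values, the subsets that can be the set of almost sure learning, independently of the optimal policy, are exactly the closed ones. We also show that, with three or more values, no algorithmic test consistently tells whether most agents learn fully or few do.

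*Keywords: Bayesian learning, optimal experimentation, priors on priors, rational expectations, dynamic programming.*

## 1 Introduction

An agent who chooses his own experiments and discounts the future need not learn the truth. Rothschild [13] and McLennan [11] gave examples. Easley and Kiefer [5] and Aghion, Bolton, Harris and Jullien [1] studied the beliefs at which learning can stop. Kaji, Kandori and Yamamoto [9] have recently shown that optimal learning fails at almost every regular parameter of a Gaussian regression. This literature says a good deal about whether learning can fail, and much less about how the failure can be distributed across priors.

El-Gamal and Sundaram [6] made the second issue central. Their economist knows the true parameter but not the priors of his agents, and holds a prior $\mu_0$ over those. The mass that his limit belief gives to full learning is the $\mu_0$-average of the agents' learning probabilities, and the case for rational expectations rests on that mass. They observe in simulations that nearby priors can behave very differently. They distinguish sets of priors that are large in measure from sets that are large in category, as in Freedman [8] and Feldman [7]. Where theory gives no answer, they recommend numerical work. Their approach leads to three questions:

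- i. Which functions of the prior can be the probability of full learning?
- ii. Does the answer depend on the number of parameter values?
- iii. Can the economist find the mass of learners by simulation?

We study these questions in finite repeated problems, which section 2 describes. In section 3 we derive two necessary conditions. The lowest learning probability among optimal policies has upper level sets that are $G_\delta$, that is, countable intersections of open sets. With two parameter values, the priors from which some optimal policy learns almost surely form a closed set.

Sections 4 and 5 prove the converses, on any compact set of full support priors and for any discount factor. With three or more values, the $G_\delta$ condition characterizes the finitely valued learning probabilities exactly, and the others up to uniform approximation (Theorem 5.1). With two values, every closed set is the set of almost sure learning of some problem (Theorem 5.2). Both constructions work for every optimal policy, so nothing rests on the breaking of ties.

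In section 6 we return to the economist. With three or more values, all the rational priors in the compact set may learn almost surely while almost every prior in it learns with probability zero. In addition, no algorithmic test consistently separates a mass of learners near one from a mass near zero.

Our problems are large and finely tuned. The theorems say what Bayesian optimization by itself permits, as the theorem of Boldrin and Montrucchio [3] does for optimal growth. They do not describe a typical problem.

The method has antecedents in the theory of computation. Siegelmann and Sontag [14] simulate machines by piecewise linear recursions and store an infinite sequence in one real coefficient. Lemma 4.2 is a version of their idea. Balaji et al. [2] make value iteration execute programs, representing subtraction by a common offset, and we use that device too. Planning is undecidable when a hidden state moves (Madani, Hanks and Condon [10]), whereas several of the same questions are decidable when the hidden parameter is fixed, as it is here (Chatterjee et al. [4]). The new difficulty is that our agent has no state variable other than his belief. That belief must hold the input of the computation and mark its progress, and the input must survive what he learns.

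## 2 The Finite Statistical Decision Framework

Subsection 2.1 fixes notation. Subsection 2.2 puts the Bellman equation in a form convenient for constructing problems.

### 2.1 Notation and Definitions

**N 1** The parameter space is $\Theta=\{0,1,\dots,d\}$, with $d\ge1$. The true value is $0$. The set of priors with full support is $P^\circ(\Theta)$.

**N 2** A *problem* has finite sets $X$ of actions and $Y$ of outcomes. Action $x$ produces outcome $y$ with probability $q(y|x,\theta)>0$ and pays $r(x,y)$. The agent maximizes expected discounted reward, with discount factor $\beta\in(0,1)$. The problem is *rational* if $q$, $r$ and $\beta$ are.

**N 3** A *policy* assigns an action to each finite history of outcomes. The posterior at date $t$ is $\lambda_t$. The posterior that follows $\lambda$, $x$ and $y$ is $\lambda^{x,y}$.

**N 4** Probabilities and expectations of events along a path are computed under the true value. The agent *learns* if $\lambda_t(0)\to1$. We write $\varphi(\lambda)$ for the infimum of the probability of learning over the policies that are optimal for the prior $\lambda$.

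**N 5** Beliefs are also written as odds $\omega\in(0,\infty)^d$, where $\omega_1=c\,\lambda(1)/\lambda(0)$ and $\omega_l=\lambda(l)/\lambda(0)$ for $l\ge2$. The unit $c>0$ is at our disposal. We put $R(\omega)=1+\omega_2+\dots+\omega_d$.

These problems are special cases of the framework of [6] and satisfy its assumptions A1–A3. The value function $V$ is continuous, and the correspondence $G$ of maximizers in the Bellman equation has a closed graph [6, Theorem 2.1]. A policy is optimal exactly when it always chooses from $G(\lambda_t)$.

### 2.2 A Normal Form for the Bellman Equation

An outcome multiplies $\omega$, coordinate by coordinate, by a vector $\Lambda$ of likelihood ratios. A *blueprint* consists of an affine function $\ell(\omega)$ and finitely many positive weights $w(\Lambda)$ on positive vectors $\Lambda\ne(1,\dots,1)$, such that

$$\sum_\Lambda w(\Lambda)\Lambda_l=\sum_\Lambda w(\Lambda)=:S<\beta\qquad(l=1,\dots,d).\tag{2.1}$$

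It defines an operator $QW(\omega)=\ell(\omega)+\sum_\Lambda w(\Lambda)W(\Lambda\omega)$. For a finite family of blueprints, $\max_xQ_x$ is monotone. By (2.1), it is a contraction of modulus at most $\beta$ in the norm $\sup|W(\omega)|/(1+\sum_l\omega_l)$. Let $U$ be its fixed point.

We require each blueprint to have $w\neq0$ and to satisfy one of the following:

- (a) $\ell=0$;
- (b) the support of $w$ affinely spans $\mathbb R^d$;
- (c) $\Lambda_2=\dots=\Lambda_d=1$ on that support, and $\ell$ is a linear combination of $\omega_1$ and $R(\omega)$.

When $d=1$ we also allow one blueprint with $w=0$.

**Lemma 2.1** *Such a family is the action set of a problem with the following properties. Action $x$ moves $\omega$ to $\Lambda\omega$ with probability proportional to $w_x(\Lambda)$, and otherwise leaves it unchanged. The optimal actions at $\omega$ are the maximizers of $Q_xU(\omega)$. Rational data give a rational problem.* ○

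**Proof:** Let $\chi=(1-\beta)/(\beta(1-S))$, so that $\chi S<1$. Give the outcome $\Lambda$ probability $\chi w(\Lambda)$ under the value $0$ and $\chi w(\Lambda)\Lambda_l$ under the value $l$. Add a blank outcome of probability $1-\chi S$ under every value. By splitting blank outcomes, we give all actions the same outcome set.

Choose rewards whose expectation under $\lambda$ is $\lambda(0)\beta\chi\ell(\omega)$. This is possible in each of the cases (a)–(c), since the expected reward divided by $\lambda(0)$ is

$$\sum_yq(y|x,0)\,r(x,y)\Big(1+\Lambda_1(y)\omega_1/c+\sum_{l\ge2}\Lambda_l(y)\omega_l\Big).$$

For $W=V/\lambda(0)$, the Bellman equation becomes $\max_x\beta\chi_x(Q_xW-W)=0$. Hence $W=U$, and the maximizers are as stated.

If $d=1$ and one blueprint has $w=0$, first let rewards depend on $\theta$. Then subtract the reward of that action from the rewards of all actions, which changes no optimal policy. That action now pays zero. The others satisfy (b), so their expected rewards can be produced by a function $r(x,y)$. ■

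**Lemma 2.2** *Let $\bar U$ have finite norm and satisfy $Q_x\bar U\le\bar U$ for all $x$. Suppose that at each point of a set $\Omega$ some action gives equality, and that every such action keeps the belief in $\Omega$. Then $U\le\bar U$, with equality on $\Omega$. On $\Omega$ the optimal actions are exactly those that give equality.* ○

**Proof:** Iterating $\max_xQ_x$ gives $U\le\bar U$. On $\Omega$, an action that gives equality satisfies $0\le\bar U-U\le Q_x\bar U-Q_xU$. The norm of $\bar U-U$ over $\Omega$ is therefore at most $\beta$ times itself, and so is zero. Such an action then has $Q_xU=U$, while any other has $Q_xU\le Q_x\bar U<U$. ■

## 3 Restrictions Implied by the Martingale Property

Under the true value, each $\omega_l$ is a positive martingale. Hence $\lambda_t$ converges almost surely to some $\lambda_\infty$. Say that $x$ *separates* $l$ if $q(\cdot|x,l)\ne q(\cdot|x,0)$.

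**Lemma 3.1** *Under any policy, almost surely, $\omega_l\to0$ if actions that separate $l$ are taken infinitely often. Otherwise $\omega_l$ is eventually a positive constant.* ○

**Proof:** With probability at least $\min q$, a separating action multiplies $\omega_l$ by a factor from a fixed finite set that excludes $1$. If such actions are taken infinitely often, this happens infinitely often, by the conditional Borel–Cantelli lemma. The finite limit of $\omega_l$ must then be zero. Other actions leave $\omega_l$ unchanged. ■

**Theorem 3.1** *In every problem, each set $\{\lambda\in P^\circ(\Theta):\varphi(\lambda)\ge b\}$ is $G_\delta$.* ○

**Proof:** For $j\ge1$, let $F^j_t(\lambda)$ be the minimum of $E[\lambda_t(0)^j]$ over optimal policies. Then $F^j_0(\lambda)=\lambda(0)^j$ and

$$F^j_{t+1}(\lambda)=\min_{x\in G(\lambda)}\sum_yq(y|x,0)F^j_t(\lambda^{x,y}).$$

We have $G(\lambda')\subset G(\lambda)$ for $\lambda'$ near $\lambda$. By induction each $F^j_t$ is lower semicontinuous, and so is $F^j=\sup_tF^j_t$.

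The quantity $\lambda_t(0)^j$ is a convex function of the odds. Its expectation therefore increases to $E[\lambda_\infty(0)^j]$. The optimal policies with $E[\lambda_t(0)^j]\le F^j(\lambda)$ form a decreasing sequence of nonempty compact sets in the product topology, so they have a common member. It follows that $F^j(\lambda)$ is the minimum of $E[\lambda_\infty(0)^j]$ over optimal policies.

The probability of learning is $\inf_jE[\lambda_\infty(0)^j]$. Hence $\varphi=\inf_jF^j$, and $\{\varphi\ge b\}=\bigcap_{j,n}\{F^j>b-1/n\}$. ■

**Theorem 3.2** *If $d=1$, the priors from which some optimal policy learns almost surely form a closed subset of $P^\circ(\Theta)$.* ○

**Proof:** Let $C_0=P^\circ(\Theta)$. Let $C_{n+1}$ consist of the beliefs at which some optimal separating action has all its posteriors in $C_n$. These sets are closed and decreasing. Call their intersection $C$.

Since $X$ is finite, each belief in $C$ has an optimal separating action with all its posteriors in $C$. Using these actions forever is optimal, and it gives learning by Lemma 3.1.

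Conversely, a policy that learns takes a first separating action, and does so at the initial belief. If the policy is optimal and learns almost surely, so does its continuation after each outcome. By induction, the prior lies in every $C_n$. ■

## 4 A Problem Whose Value Function Examines the Prior

In the problem that we now construct, the odds move on a lattice. Once the value $1$ has become unlikely, the agent is concerned only with the chance that it will become likely again. His value is then a maximum of averages, taken mainly over lattice points nearer the prior. We arrange for this recursion to run a program, one step for each block of lattice points. The program tests the prior against a list of balls. A successful test makes it optimal to take a *flagged* action, and flagged actions determine whether the agent learns.

### 4.1 Lists and Recursions

A *ball* is a set $\{u\in\mathbb R^d:\|ju-b\|_1<d\}$, with $j\ge1$ an integer and $b\in\mathbb Z^d$. Balls form a base for the topology. A *list* is a finite or infinite sequence of balls, counted with repetition.

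**Lemma 4.1** *(i) Every open set $O$ is the union of a list whose closures lie in $O$, with each point in only finitely many closures.*

*(ii) Every $G_\delta$ set $E$ has a list such that points of $E$ lie in infinitely many balls, and other points lie in only finitely many closures.* ○

**Proof:** Exhaust $O$ by compact sets $O_n\subset\operatorname{int}O_{n+1}$, empty for $n\le0$. Cover each $O_n\setminus\operatorname{int}O_{n-1}$ by finitely many balls with closures in $\operatorname{int}O_{n+1}\setminus O_{n-2}$. This proves (i). For (ii), write $E$ as a decreasing intersection of open sets and merge their lists. ■

**Lemma 4.2** *For every list there are an integer matrix $M$, an integer linear form $f$ and a number $\alpha\in[0,1]$ with the following properties. For $u\in[0,1]^d$ consider*

$$v_{n+1}=(Mv_n)^+,$$

*where each entry of $v_0$ is a specified one of $0,1,u_1,\dots,u_d,\alpha$, and $\alpha$ occurs once. One coordinate, written $v(*)$, always equals $1$. The balls of the list are assigned distinct steps $n$. At the step of a ball, $f(v_n)$ is positive if $u$ is in the ball and negative if $u$ is outside its closure. At all other steps it is negative.*

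*The matrix, the form and the pattern of $v_0$ can be the same for all lists. Alternatively, if the list is generated by a program, they can be computed from that program, with $\alpha=0$.* ○

**Proof:** Consider a machine with finitely many nonnegative integer counters, real accumulators $\xi_1,\dots,\xi_d$, and a tape $\alpha=\sum_{i\ge1}2b_i3^{-i}$ with digits $b_i\in\{0,1\}$. Counters and accumulators start at zero. An instruction does one of the following:

- it increments a counter;
- it branches on whether a counter is zero, and decrements it if not;
- it adds $\pm1$ or $\pm u_l$ to $\xi_l$;
- it branches on $b_1$, and replaces $\alpha$ by $3\alpha-2b_1$;
- it announces a test.

Counters can carry out any algorithm [12]. The machine can therefore generate the list, or one fixed machine can decode it from the tape. For each ball it brings $\xi$ to $ju-b$, announces a test, and returns $\xi$ to zero. It never halts, and we let its first instruction be an increment.

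Describe a configuration by $1$, $u$, $\alpha$, $\xi$, the counters, and the indicators of the current instruction. If $I$ is such an indicator and $n$ is a counter, then

$$I\cdot1\{n=0\}=(I-n)^+,\qquad Iu_l=(u_l+I-1)^+,\qquad I\alpha=(\alpha+I-1)^+,$$
$$Ib_1=(3\alpha+3I-4)^+-(3\alpha+3I-5)^+.$$

Let $v$ consist of these positive parts, for the instructions that use them, together with the positive and negative parts of all coordinates. The next configuration is linear in $v$, and each entry of $v$ is the positive part of a linear form in the configuration. This gives $M$, and $v_0$ has the stated form. Take $f=(d+1)1\{\text{test}\}-1-\sum_l|\xi_l|$, which is linear in $v$. ■

### 4.2 The Lattice and the Tail Actions

Fix $\beta$, a recursion from Lemma 4.2, and integers $A\ge1$ and $T\ge100dA$. An *anchor* is a vector

$$a\in[100dA,T]\times[1/A,A]^{d-1}.$$

Note that $R(a)\le a_1/100$. For each anchor we run the recursion with $u=a/T$. The actions that we define will not depend on the anchor.

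Put $\gamma=d+2$ and $\varepsilon=1/16$. Choose an integer $\rho>\max(10AT,2^d,2/\beta)$. For an integer $m$ and an integer vector $k=(k_2,\dots,k_d)$, the *point* $(m,k)$ is the belief

$$\omega=(a_1\rho^{-m},a_2\rho^{-k_2},\dots,a_d\rho^{-k_d}).$$

Different anchors give disjoint lattices. Write $|k|=\max_l|k_l|$ and

$$\Phi(m,k)=\rho^{-\gamma m+\sum_lk_l}.$$

When $d=1$, the vector $k$ is empty and is read as $0$.

Number the coordinates of $v$, together with $2(d-1)$ *markers* $(l,\pm1)$ for $l\ge2$, as $3,\dots,N$. Set

$$K=\gamma(N+2)+6,\qquad\eta=\rho^{\gamma(N+1)-2(\gamma-1)K}.$$

Then $\eta\rho^{\gamma K}\le\rho^{-6}$.

A point with $m=nK+s$, where $n\ge0$ and $0\le s<K$, is in *block* $n$ and *register* $s$. It is *inner* if $|k|\le n$. It is a *base* if it is inner and $s=0$. For $|k|\le n$, extend $v_n$ to a vector $v_{n,k}$ on all registers. The marker $(l,\pm1)$ holds $1\{\pm k_l=n\}$, and registers outside $3,\dots,N$ hold zero.

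A *tail action* is a quadruple $(s,e,\iota,g)$. Here $s$ is a register, $e\in\{0,1\}$, $\iota\in\{-1,0,1\}^{d-1}$, and $g$ is a linear form:

- if $s$ is a coordinate of $v$, then $g$ is either $0$ or row $s$ of $M$;
- if $s$ is the marker $(l,\pm1)$, then $g=v(*)$ when $\iota_l=\mp1$, and $g=0$ otherwise;
- for other $s$, $g=0$.

The action is *flagged* if $e=1$. A coordinate $l\ge2$ is *active* if $e=1$ or $\iota_l\ne0$. To the action we attach the form

$$F(v)=g(v)+ef(v)+2\sum_{l:\,\iota_l\ne0}\big[v(l,-\iota_l)-v(*)\big].$$

Its coefficients $F_i$ are nonnegative on markers. Let $\Gamma\ge1$ be an integer that bounds $\sum_i|F_i|$ for all tail actions, and put $\delta=1/(2N\Gamma)$. Since $\|v_n\|_\infty\le\Gamma^n$, we have $0\le\delta^nv_{n,k}\le1$ and $\delta^n|f(v_{n-1})|\le1$.

Each tail action has a probability distribution $P$ on lattice displacements. We describe it by where it sends $(nK+s,k)$. Weight $\eta$ goes *outward*, to points with $m=(n+1)K$. The rest goes *inward*, with weight $P_i$ on $((n-1)K+i,\,k+\iota)$. The inward weights are the sum of three parts:

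1. A total of $\varepsilon$ is divided as follows. Each coordinate $i$ of $v$ gets $\varepsilon(1/N+\delta F_i)$, and each marker $i$ gets $\varepsilon\delta F_i$. The balance is positive. It goes to register $2$ if $e=1$ or $s=2$, and to register $1$ otherwise.
2. A further $\varepsilon$ if $s=0$, or $2\varepsilon$ if $s\ne0$, is divided between registers $K-2$ and $1$, in shares $\zeta$ and $1-\zeta$.
3. What remains goes to register $0$. This *main weight* is at least $1/2$.

The blueprint has $\ell=0$. A displacement $(j,k')$ has $\Lambda=(\rho^{-j},\rho^{-k'_2},\dots,\rho^{-k'_d})$ and weight $w=P(j,k')/\Phi(j,k')$. Thus, for any function $z$ on a lattice,

$$Q(\Phi z)=\Phi\cdot Pz,\tag{4.1}$$

where $Pz$ is the average of $z$ over the displaced points.

**Lemma 4.3** *The share $\zeta$ and the outward weights can be chosen rational so that (2.1) holds with $S\le2\rho^{-6}$. Outward moves change each $k_l$ by at most one, and they leave $k$ unchanged with positive probability. The action separates $1$. It separates $l\ge2$ exactly when $l$ is active.* ○

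**Proof:** Let $n'$ be the number of active coordinates. Give the outward moves total $w$-weight $W'=2^{-n'}\eta\rho^{\gamma(K-s)}\le\rho^{-6}$. Distribute it by a product law, with $\Lambda_l=1$ for inactive $l$. For active $l$, let $\Lambda_l\in\{1/\rho,1,\rho\}$ and $E\Lambda_l^{-1}=2$. The outward $P$-weight is then $\eta$, as required.

After multiplication by a power of $\rho$, the equality in (2.1) for $l=1$ reads

$$\sum_iP_i\rho^{(\gamma-1)i}(1-\rho^{i-s-K})=2^{-n'}(1-\rho^{s-K})\,\rho^{\gamma(N+1)+K-s+\sum_l\iota_l}.$$

The right side lies between $\rho^{\gamma N}$ and $\rho^{2K-9}$. The left side is affine in $\zeta$. It is at most $\rho^{(\gamma-1)N}$ at $\zeta=0$, and at least $(\varepsilon/2)\rho^{2(K-2)}\ge\rho^{2K-5}$ at $\zeta=1$. This determines a rational $\zeta\in(0,1)$.

Every inward move has $\Lambda_1\ge\rho^2$. The equality just imposed therefore shows that the inward $w$-weight $W$ is at most $W'/(\rho^2-1)$. This gives the bound on $S$.

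For active $l$, (2.1) requires $E\Lambda_l=1+b$, where $b=-(W/W')(\rho^{-\iota_l}-1)$. Here $|b|<1/\rho$. Give the values $\rho$ and $1/\rho$ the respective probabilities

$$\frac{b+1/\rho}{(\rho-1)(1-\rho^{-2})},\qquad\frac{1+b/\rho}{(\rho-1)(1-\rho^{-2})}.$$

These are positive, their sum is less than one, and they produce both required moments. ■

### 4.3 The Candidate Value and the Remaining Actions

Let $\bar v_n$ be $1/N$ times the sum of the coordinates of $v_n$, with markers excluded. For $n\ge1$ put

$$c_n=\varepsilon^n\big[4-\delta^{n-1}\bar v_{n-1}-\delta^nf(v_{n-1})^+\big],\qquad\Delta_n=\sum_{j\ge0}\frac{\eta^j\,c_{n+j}}{(1-\eta)^{j+1}}.$$

Then $2\varepsilon^n\le c_n\le4\varepsilon^n$ and $0<\Delta_n\le5\varepsilon^n$. Let $H(a)=a_1-2R(a)$. For a number $\kappa\in(0,1)$ to be chosen below, define

$$h_0=H(a)-\kappa\Delta_1,\qquad h_n=h_{n-1}-\Delta_n.$$

Since $(1-\eta)\Delta_n=c_n+\eta\Delta_{n+1}$, we have

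$$h_n=(1-\eta)h_{n-1}+\eta h_{n+1}-c_n.\tag{4.2}$$

Let $L(\omega)=2\omega_1-8TR(\omega)$. The candidate value is $\Phi z$, where

$$z(m,k)=\begin{cases}h_n&\text{at a base of block }n,\\ h_n-\varepsilon^n\big(2-\delta^nv_{n,k}(s)\big)&\text{at other inner points }(nK+s,k),\\ h_n-2\varepsilon^n&\text{at the remaining points of block }n,\\ \rho^{\gamma m}\big[L(\omega)+(h_0-L(a))\rho^m\big]&\text{if }m<0,\ k=0,\\ 2T\rho^{2m}&\text{if }m<0,\ k\ne0.\end{cases}$$

There is one exception. When $d=1$, we set $z(K-1,0)=H(a)-2$.

The definitions give the following bounds:

$$h_n-2\varepsilon^n\le z\le h_n-\varepsilon^n\quad\text{at points of block }n\text{ that are not bases},\tag{4.3}$$
$$0.9a_1\le z\le a_1\quad\text{if }m\ge0,\tag{4.4}$$
$$1.99\omega_1\le\Phi z\le2\omega_1\quad\text{if }m<0,\ k=0.\tag{4.5}$$

For (4.5), use $0<h_0-L(a)<8TR(a)\le\omega_1/100$. It follows that $z\le2T\rho^{2m}$ at every point. In particular, $z\le1$ when $m<0$.

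*The left action.* This action changes only $\omega_1$. It has weight $\rho/(1+\rho^3)$ on $\Lambda_1=\rho$ and weight $\rho^2/(1+\rho^3)$ on $\Lambda_1=1/\rho$. Then (2.1) holds with $S\le2/\rho$. We take $\ell=(1-S)L$. Since $\sum w(\Lambda)/\Lambda_1=1$, we have $Q(\Phi z)=\Phi z$ at all points $(m,0)$ with $m<0$.

*The home actions.* Each point $(i,0)$ of block $0$ has an action of its own. First let $i\le K-2$. Then $z(i,0)=H_i(a)-\kappa\Delta_1$, where $H_0=H$ and $H_i=H-2+v_{0,0}(i)$ for $i\ge1$. By Lemma 4.2, $H_i$ is affine in $a$. Its extension to all positive vectors satisfies $H_i(a)\le1.01a_1-R(a)$.

The targets of the action are $(-1,0)$ and the points $(K,k)$ with $|k|\le1$. When $d=1$ and $i=2$, we add the target $(K-1,0)$. The corresponding vectors $\Lambda$ have $(1,\dots,1)$ in the interior of their convex hull. Some strictly positive rational probability $\nu$ on the targets therefore gives $\Lambda$ that mean.

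At each target $p$ we have $z(p)=Z_p(a)-\kappa_p\Delta_1$, where $Z_p$ is affine and independent of $\kappa$ and $\alpha$. For the three kinds of target, $\kappa_p$ is respectively $\kappa\rho^{-\gamma-1}$, $1+\kappa$ and $0$. Write $\omega^{[i]}=(\rho^i\omega_1,\omega_2,\dots,\omega_d)$. Take $w=S\nu$, and define $S$ and $\ell$ by

$$S\sum_p\nu(p)\Phi(p)\kappa_p=\kappa\rho^{-\gamma i},\qquad\ell(\omega)=\rho^{-\gamma i}H_i(\omega^{[i]})-S\sum_p\nu(p)\Phi(p)Z_p(\omega^{[i]}).$$

Then $Q(\Phi z)=\Phi z$ at $(i,0)$, for every anchor.

The home action for $i=K-1$ depends on $d$.

- If $d=1$, it is the *safe action*, with $w=0$ and $\ell(\omega)=\rho^{-\gamma i}(H(\omega^{[i]})-2)$. It too satisfies $Q(\Phi z)=\Phi z$ at home.
- If $d\ge2$, it is the *lottery*. Fix factors $b_1,\dots,b_J\in[1/T,1]$ and positive probabilities $p_1,\dots,p_J$. Let $\nu_j$ be the law with mean one on the two values $\Lambda_1=b_j\rho^K$ and $\Lambda_1=b_j/\rho$, the other ratios being $1$. Take $w=\kappa\sum_jp_j\nu_j$ and $\ell(\omega)=\rho^{-\gamma i}(0.8\rho^i\omega_1-R(\omega))$.

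For every home action, $S\to0$ as $\kappa\to0$. We fix a rational $\kappa$ so small that, for all $\alpha\in[0,1]$, each home action has $S<\beta$ and

$$\ell(\omega)+2S\omega_1\le\rho^{-\gamma i}\big(1.02\rho^i\omega_1-R(\omega)/2\big)\quad\text{for all }\omega.\tag{4.6}$$

For the lottery we require this with $0.85$ in place of $1.02$. These conditions follow from finitely many inequalities between coefficients.

Tail actions satisfy (a) of subsection 2.2. Home actions with $i\le K-2$ satisfy (b). The left action and the lottery satisfy (c). Lemma 2.1 therefore turns the family into a problem.

### 4.4 The Optimal Actions

Let $\Omega$ consist, over all anchors, of the inner points and the points $(m,0)$ with $m<0$. When $d\ge2$, we omit $(K-1,0)$.

**Proposition 4.1** *Optimal actions keep the belief in $\Omega$. Moreover:*

*i. At $(m,0)$ with $m<0$, only the left action is optimal.*

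*ii. At $(i,0)$ with $0\le i<K$, only the home action of that point is optimal.*

*iii. At an inner point $(nK+s,k)$ with $n\ge1$, every optimal action is a tail action for register $s$. It has $\iota_l\ne0$ exactly when $|k_l|=n$. It is flagged if $f(v_{n-1})>0$, and unflagged if $f(v_{n-1})<0$.* ○

**Proof:** Let $\bar U=\min(\Phi z,2\omega_1)$ on the lattices and $\bar U=2\omega_1$ elsewhere. At inner points $\Phi\le\rho^{-3m}$. By (4.4) and (4.5), $\bar U=\Phi z$ on $\Omega$. Every action satisfies

$$Q\bar U\le\ell+2S\omega_1\le2\omega_1.\tag{4.7}$$

To apply Lemma 2.2, it remains to compare $Q\bar U$ with $\Phi z$ at lattice points.

*Step 1: the left action.* Equality holds at $(m,0)$ with $m<0$. Elsewhere, (4.7) gives $Q\bar U\le2\omega_1-4TR(\omega)$. This is negative if $m\ge0$ or if some $k_l<m$. In the remaining case, $m<0$, $k\neq0$ and $\Phi\ge\rho^{-3m}$. Then $Q\bar U\le2T\rho^{-m}\le\Phi z$.

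*Step 2: the home actions.* Equality holds at home, except for the lottery, which gives at most $0.85a_1\Phi<\Phi z$. Consider another point $(m,k)$, and put $j=m-i$. The right side of (4.6) is negative if $j>0$ or if some $k_l<j$. Otherwise

$$Q\bar U/\Phi\le1.02\,a_1\,\rho^{\,2j-\sum_l(k_l-j)},$$

and the exponent is at most $\min(2j,-1)$. If $m\ge0$, the bound is less than $1$, and so less than $z$. If $m<0$ and $k\ne0$, it is less than $2T\rho^{2m}=z$. If $m<0$ and $k=0$, then (4.6) and (4.5) give $Q\bar U\le1.02\omega_1<\Phi z$.

*Step 3: tail actions at $m<K$.* If $m<0$ and $k=0$, then $Q\bar U\le2S\omega_1<\Phi z$. In all other cases we use $Q\bar U\le\Phi Pz$, which follows from (4.1). If $m<0$ and $k\ne0$, then

$$Pz\le2T\rho^{2m}(\rho^{-4}+\eta\rho^{2K})<z.$$

In block $0$, the main weight falls on a point with negative $m$. Hence $Pz\le(1+a_1)/2<z$.

*Step 4: misplaced tail actions.* Apply an action for register $s$ at a point $(nK+s',k)$ with $n\ge1$. All its targets have $m>(n-2)K$. Its main weight falls on $((n-1)K+s'-s,\,k+\iota)$.

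At targets with $m<(n-1)K$ we have $z\le h_{n-1}-\varepsilon^{n-1}$. For $n=1$, this holds because $z\le1$ there. For $n\ge2$, such targets are not bases, so (4.3) gives

$$z\le h_{n-2}-\varepsilon^{n-2}\le h_{n-1}+5\varepsilon^{n-1}-16\varepsilon^{n-1}.$$

By (4.3), $z\le h_{n-1}-\varepsilon^{n-1}$ also holds in block $n-1$ away from its bases. At all targets, $z\le h_{n-1}$. Unless the main weight falls on a base of block $n-1$, it follows that

$$Pz\le h_{n-1}-\tfrac12\varepsilon^{n-1}=h_{n-1}-8\varepsilon^n<h_n-2\varepsilon^n\le z.$$

*Step 5: correctly placed tail actions.* We are left with $s'=s$ and $|k+\iota|\le n-1$. The point is then inner, and all targets lie in $\Omega$. Registers $1$, $2$ and $K-2$ have the same value of $z$. Adding the outward weight and the three inward parts, we obtain

$$Pz=(1-\eta)h_{n-1}+\eta h_{n+1}-\varepsilon^n\big[4+2\cdot1\{s\ne0\}-\delta^{n-1}\bar v_{n-1}-\delta^nF(v_{n-1,k+\iota})\big].$$

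By (4.2), this is

$$Pz=h_n-2\varepsilon^n1\{s\ne0\}+(\varepsilon\delta)^n\big[F(v_{n-1,k+\iota})-f(v_{n-1})^+\big].\tag{4.8}$$

Let $\iota^*_l=-\operatorname{sign}k_l$ if $|k_l|=n$, and $\iota^*_l=0$ otherwise. The condition $|k+\iota|\le n-1$ holds for $\iota^*$, and it forces $\iota_l=\iota^*_l$ whenever $|k_l|=n$. For $\iota_l\ne0$, the marker $v_{n-1,k+\iota}(l,-\iota_l)$ equals one exactly when $-\iota_lk_l=n$. So the last term of $F$ is zero for $\iota=\iota^*$, and at most $-2$ for the other permitted $\iota$. The choice of $\iota$ changes $g$ by at most one. Hence every maximizer has $\iota=\iota^*$.

With this choice, the largest value of $g$ is $v_{n,k}(s)$, and the largest value of $ef$ is $f(v_{n-1})^+$. The maximum of (4.8) is therefore $z$, and the maximizers are as described in (iii).

Lemma 2.2 now proves all the assertions on $\Omega$. It remains to consider $(K-1,0)$ when $d\ge2$. Tail actions have $\ell=0$, so $U\ge0$. At that point the lottery therefore has $QU\ge0.79a_1\Phi$. By Steps 1–3, every other action has $QU\le Q\bar U<0.6a_1\Phi$. ■

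## 5 Limit Beliefs as a Function of the Prior

We first read off the long run behavior of the agent.

**Lemma 5.1** *Let $d\ge2$. Start at a point of $\Omega$ with anchor $a$, and follow any optimal policy. If $a/T$ lies in infinitely many balls of the list, the agent learns with probability one. If it lies in only finitely many closures, he learns with probability zero.* ○

**Proof:** Every action separates $1$, so $m\to\infty$ almost surely, by Lemma 3.1. The block number rises by at most one in a period. The agent therefore acts in every sufficiently high block.

In the first case, $f(v_{n-1})>0$ for infinitely many $n$. He takes flagged actions infinitely often, and these separate every $l$. Lemma 3.1 gives learning.

In the second case, $f(v_{n-1})<0$ for all $n\ge n_0$, where $n_0\ge1$. From an inner point of such a block, he moves to $((n+1)K,k)$, with $k$ unchanged, with probability at least $\min q$. To return to block $n$, the martingale $\omega_1$ must grow by a factor of at least $\rho$. By the maximal inequality, this has probability at most $1/\rho$. As long as he does not return, $|k|$ is below his block number. By Proposition 4.1, his actions then have no active coordinate, and $k$ stays fixed.

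At all sufficiently late dates, the conditional probability that $k$ is eventually constant is thus at least $(1-1/\rho)\min q$. By Lévy's zero–one law, $k$ is eventually constant almost surely. Hence $\omega_2$ has a positive limit. ■

Fix $\beta\in(0,1)$ and a compact set $B\subset P^\circ(\Theta)$. Call $\psi:B\to[0,1]$ *attainable* if there is a problem with discount factor $\beta$ in which, from every $\lambda\in B$, every optimal policy learns with probability exactly $\psi(\lambda)$.

**Theorem 5.1** *Let $\Theta$ have at least three elements.*

*i. A function $\psi:B\to[0,1]$ with finitely many values is attainable if and only if all the sets $\{\psi\ge b\}$ are $G_\delta$.*

*ii. An arbitrary $\psi:B\to[0,1]$ is a uniform limit of attainable functions if and only if all these sets are $G_\delta$.*

*iii. There is one family of problems, indexed by $\alpha\in[0,1]$, that attains the indicator of every $G_\delta$ subset of $B$. Its members differ only in the reward of one action, which is affine in $\alpha$.* ○

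**Proof:** An attainable function equals $\varphi$ on $B$, so Theorem 3.1 gives necessity in (i). If $\psi_n\to\psi$ uniformly, then

$$\{\psi\ge b\}=\bigcap_n\{\psi_n\ge b-\|\psi_n-\psi\|_\infty\}.$$

This gives necessity in (ii).

For sufficiency in (i), write $\psi=\sum_{j=1}^Jp_j1_{E_j}$. Here the $p_j$ are positive and sum to one, and the $E_j$ are upper level sets of $\psi$, possibly empty. Choose an integer $A\ge2$ such that all ratios $\lambda(l)/\lambda(0)$ lie in $[1/A,A]$ on $B$. Put $T=100dA^{3J}$ and $b_j=A^{-3(j-1)}$, and define

$$a^j(\lambda)=\Big(b_j\frac TA\frac{\lambda(1)}{\lambda(0)},\ \frac{\lambda(2)}{\lambda(0)},\dots,\frac{\lambda(d)}{\lambda(0)}\Big).$$

These maps are homeomorphisms of $B$ onto disjoint compact sets of anchors. Hence $E=\bigcup_ja^j(E_j)/T$ is $G_\delta$. Take its list from Lemma 4.1(ii), and build the problem of section 4 with the lottery $(b_j,p_j)$.

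Choose the unit $c=\rho^{1-K}T/A$. The prior $\lambda$ is then the point $(K-1,0)$ with anchor $a^1(\lambda)$. By Proposition 4.1, the agent repeats the lottery until his belief moves. With probability $p_j$, it moves to one of the points $(-1,0)$ and $(K,0)$ with anchor $a^j(\lambda)$. By Lemma 5.1, he then learns with probability $1_{E_j}(\lambda)$. His probability of learning is therefore $\psi(\lambda)$.

For sufficiency in (ii), apply (i) to $\lfloor n\psi\rfloor/n$.

For (iii), take $J=1$ and use the recursion of Lemma 4.2 that serves all lists. The number $\alpha$ enters only one function $H_i$, and so only the function $\ell$ of one home action. The rewards in Lemma 2.1 solve linear equations and can be chosen linear in $\ell$. ■

For example, the agent may learn almost surely from every prior in $B$ that has an irrational coordinate, and almost never from the others.

**Theorem 5.2** *Let $\Theta$ have two elements, and let $C\subset B$. The following are equivalent:*

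*i. $C$ is closed.*

*ii. In some problem with discount factor $\beta$, every optimal policy learns with probability one from each prior in $C$, and with probability less than one from each prior in $B\setminus C$.* ○

**Proof:** Theorem 3.2 shows that (ii) implies (i).

For the converse, choose $A$ as above, $T=100A^3$ and $c=T/A$. Each $\lambda\in B$ is then the point $m=0$ for an anchor $a(\lambda)$. Build the problem of section 4 from the list that Lemma 4.1(i) gives for the complement of $a(C)/T$.

If $\lambda\in C$, then $f(v_n)<0$ for all $n$, and no flagged action is taken. Register $2$ is entered only by flagged actions or from register $2$ itself. The point $m=K-1$ is entered only from $m=2$. The agent thus never takes the safe action, and he learns by Lemma 3.1.

If $\lambda\notin C$, then $f(v_{n-1})>0$ for some $n\ge1$. By Proposition 4.1, the path

$$0,\ K,\ \dots,\ nK,\ (n-1)K+2,\ \dots,\ 2,\ K-1$$

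has positive probability under every optimal policy. At its end, only the safe action is optimal, and the belief never moves again. ■

Three remarks delimit these theorems.

First, $B$ cannot be replaced by all of $P^\circ(\Theta)$. Almost sure learning from a prior implies almost sure learning from the posteriors that follow it, so a single prior cannot be the whole set of learners.

Second, the two kinds of failure differ. In Theorem 5.2, the agent who fails keeps the safe action forever, although under the truth it pays strictly less than a tail action. The probability of this failure may be very small. In Theorem 5.1, failure can be certain, but the agent eventually takes only tail actions, which are optimal under the truth. What fails there is full learning in the sense of [6].

Third, we have not determined whether every function in Theorem 5.1(ii) is exactly attainable.

## 6 The Economist's Limit Belief and Its Numerical Investigation

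Let the economist draw priors from a measure $\mu_0$ on $P^\circ(\Theta)$, and let his agents follow a measurable selection of optimal policies. Their beliefs converge almost surely, so his distribution of beliefs converges weakly to some $\mu_\infty$. The mass of full learning,

$$\pi=\mu_\infty\{\lambda:\lambda(0)=1\},$$

is the $\mu_0$-average of the learning probability.

Suppose that $\beta$ is rational and that a list is generated by a program. Take $J=1$ and $\alpha=0$ in the proof of Theorem 5.1. Every choice in section 4 is then rational and can be found by a finite search. We obtain a rational problem, computable from the program, in which Lemma 5.1 applies to each $\lambda\in B$ with $u=a^1(\lambda)/T$.

**Corollary 6.1** *Let $d\ge2$, let $\beta$ be rational, and let $B\subset P^\circ(\Theta)$ be compact. There is a rational problem in which the following holds under every optimal policy. Every rational prior in $B$ learns with probability one, as does a residual set of priors in the interior of $B$. Lebesgue almost every prior in $B$ learns with probability zero.* ○

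**Proof:** Enumerate the rational points of $[0,1]^d$. At stage $j$, list a ball of radius at most $2^{-j}$ about each of the first $j$ of them. The points that lie in infinitely many balls form a $G_\delta$ set containing all these rational points. The volumes of the closures have a finite sum, so almost every point lies in only finitely many closures. The map $\lambda\mapsto u$ is a diffeomorphism that sends rational priors to rational points. Lemma 5.1 completes the proof. ■

In words, an economist who verified learning for every rational prior in $B$ would still be wrong about almost every prior in $B$.

He might hope that a statistical procedure would do better as its simulations grow. Define a *test* to be an algorithm, possibly using fair coins, that receives a rational problem and an integer $n$, and almost surely stops with the verdict "high" or "low". The integer may govern the number of simulated agents, the length of their histories and the numerical precision.

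**Corollary 6.2** *Let $d\ge2$, let $\beta$ be rational, let $\mu_0$ be uniform, and let $0<\tau<1/2$. Call a rational problem high if $\pi\ge1-\tau$ for every optimal selection, and low if $\pi\le\tau$ for every optimal selection. There is no test whose probability of a correct verdict tends to one, as $n\to\infty$, on every high or low problem with discount factor $\beta$.* ○

**Proof:** Choose a compact $B$ with $\mu_0(B)\ge1-\tau$. Given a program, form a list by appending a fixed finite cover of $[0,1]^d$ whenever the program prints a new integer. By Lemma 5.1, the resulting problem is high if the program prints infinitely many integers, and low otherwise.

The probability that a test says "high" can be computed to any precision, by enumerating the coin sequences on which it stops. A test with the stated property would therefore express the indicator of "prints infinitely many integers" as the pointwise limit of a computable sequence. That property is $\Pi^0_2$-complete, whereas only $\Delta^0_2$ sets have indicators that are such limits [15]. ■

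Simulation remains informative in particular models. But with three or more parameter values, a conclusion about the mass of full learning needs assumptions beyond finiteness, full support and Bayesian optimality.
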